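\documentclass[12pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\hvar}{\widehat{\operatorname{var}}}

\begin{document}
\title{\bf Pseudo-Observations for the Bivariate Shared Frailty Model
under Frailty-Dependent Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-observation regression for bivariate survival data requires censoring
that is unrelated to the risk of failure. We show that in the shared frailty Cox
model, the second failure time can replace this requirement. The frailty
distribution and both baseline hazards are unknown. Censoring may depend on the
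frailty and the covariates in an unspecified way, but is independent of the
failure times given them. We find a closed-form function of a censored pair, on
the cumulative hazard scale, that is exactly unbiased for the risk level of the
subject. Estimating this scale, without smoothing, gives pseudo-observations for
a generalized linear model. We assume bounded covariates, a bounded conditional
second moment of the frailty, a bounded rate of very early censoring, and
complete follow-up of some subjects. The regression estimates, including those
for subject-level covariates, are then asymptotically normal at rate
$\sqrt{\log n/n}$, and the ordinary sandwich estimator is uniformly valid. This
rate is minimax, whereas a single failure time allows at best $n^{-1/3}$. If
there is a minimal follow-up period and the frailty variance does not depend on
the covariates, the constant is optimal as well. When the frailty distribution
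is specified, as in the bivariate logistic model, the covariate-adjusted joint
survival function is estimated at the same rate.
\end{abstract}

{\bf keywords:} Generalized estimating equations; Informative censoring; Minimax
rate; Multivariate survival analysis; Shared frailty.

\section{Introduction}
Pseudo-observations \citep{akr} replace a censored outcome by a number that has
approximately the correct conditional mean, so that covariate effects can be
estimated by ordinary regression. Their theory is well developed for a single
failure time \citep{jm,opp17}. \citet{tmb} extended them to pairs of failure
times, starting from the estimators of \citet{dab} and \citet{ly}.

This theory assumes independent censoring. Dependence on measured covariates can
be handled by a censoring model \citep{opp19}, but dependence on unmeasured risk
cannot be handled in this way. Consider the diabetic retinopathy study analyzed
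by \citet{tmb}. Both eyes are censored by death or dropout, and the unmeasured
severity of diabetes may affect censoring as well as blindness. For a single
failure time, such dependence destroys identifiability \citep{tsi}. It can be
restored by restricting the dependence, for example through an Archimedean
copula and an excluded covariate \citep{ted}.

We ask whether a pair of failure times allows regression with no model for
censoring at all. We show that it does when the pair follows the shared frailty
Cox model of \citet{cc}. The reason is the following identity. Let two
independent exponential variables with rate $U$ be censored at arbitrary
positive times, with observed values $X_1,X_2$ and failure indicators
$\Delta_1,\Delta_2$. Then
\[
E\left[\frac{\Delta_1X_2+\Delta_2X_1}{(X_1+X_2)^2}\right]=U .
\]
The censoring times appear on neither side, so they may depend on $U$. We turn
this identity into a regression method with unknown baseline hazards, and prove
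that its rate of convergence cannot be improved.

Existing likelihood theory for the shared frailty model uses a parametric
frailty distribution and censoring that is noninformative about the frailty
\citep{ngas,par,gzh}. \citet{hw} allow informative censoring through a
parametric frailty and a hazard model for censoring. Comparisons within a pair
eliminate the frailty \citep{hp}, but they also eliminate subject-level
covariates, such as age and type of diabetes. \citet{hon} showed that such
comparisons identify the baseline hazards up to scale, and \citet{hl} gave
kernel estimators under independent follow-up. In discrete time, \citet{abs} use
moment conditions for the baseline hazard that remain valid when censoring
depends on the frailty. \citet{bdg} estimate the frailty-averaged hazard from
complete spells with a parametric baseline.

The closest idea that we know is that of \citet{wqc} for recurrent events. They
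estimate the shape of a Poisson intensity, and then regress an unbiased proxy
for the frailty on the covariates. Their proxy divides the event count by the
cumulative intensity at the censoring time. We follow the same two-stage plan,
but that proxy is not available here: a subject has at most two events, and the
censoring time is unobserved once both have occurred. To our knowledge, ours is
the first nearly parametric inference for subject-level effects in the
continuous-time shared frailty model that specifies neither the frailty
distribution nor its effect on censoring.

\section{Methods}
\subsection{The setting}
Let $(T_1,T_2)$ be the failure times, $(C_1,C_2)$ the censoring times, and
$Z\in\mathbb R^p$ the covariates. Follow-up is stopped at a fixed bivariate time
point $(t_1^0,t_2^0)$, so that $C_j\le t_j^0$. A single censoring variable for
both times is allowed. We observe $n$ i.i.d.\ copies of
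$(Y_1,\Delta_1,Y_2,\Delta_2,Z)$, where $Y_j=\min(T_j,C_j)$ and
$\Delta_j=I(T_j\le C_j)$.

Let $V\ge0$ be an unobserved frailty and put $W=(V,C_1,C_2,Z)$. The model is
\begin{equation}\label{model}
P(T_1>t_1,T_2>t_2\mid W)
=\exp\left[-V\left\{e^{\beta_1^TZ}A_1(t_1)+e^{\beta_2^TZ}A_2(t_2)\right\}\right],
\qquad E[V\mid Z]=1,
\end{equation}
for $t_j\le t_j^0$. The functions $A_j$ are unknown, continuous and
nondecreasing, with $A_j(0)=0$. No independence is assumed among the components
of $W$.

Put $C^*=\min\{A_1(C_1),A_2(C_2)\}$. For $K\ge1$, let $\cP(K)$ be the class of
laws that satisfy \eqref{model} and the following conditions.
\begin{enumerate}
\item[(A1)] $|Z|\le K$, $\operatorname{var}(Z)\succeq K^{-1}I_p$,
$|\beta_j|\le K$, and $K^{-1}\le A_j(t_j^0)\le K$.
\item[(A2)] $E[V^2\mid Z]\le K$.
\item[(A3)] $E[V\,I(C^*\le x)\mid Z]\le Kx$ for all $x\ge0$.
\item[(A4)] $P(\Delta_1=1,Y_2=t_2^0)\ge K^{-1}$ and
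$P(\Delta_2=1,Y_1=t_1^0)\ge K^{-1}$.
\end{enumerate}
Condition (A3) limits censoring near time zero. It holds for some $K$ if $C^*$
is bounded away from zero. By (A2), it also holds if the hazard of $C_j$ given
$(V,Z)$ is at most a multiple of $(1+V)A_j(dt)$ before $t_j^0$. Condition (A4)
concerns the population as a whole. Thus, for some values of the frailty or the
covariates, all subjects may be censored early.

It is convenient to separate the level of risk from its shape. Put
$Z^*=(1,Z^T)^T$ and
\[
\beta_0=\log A_1(t_1^0),\quad \beta=(\beta_0,\beta_1^T)^T,\quad
\gamma=\beta_2-\beta_1,\quad \Lambda_j=A_j/A_1(t_1^0),\quad U=Ve^{\beta^TZ^*}.
\]
With $a_1=1$ and $a_2=e^{\gamma^TZ}$, the cumulative hazard of $T_j$ given $W$
is $Ua_j\Lambda_j$. The risk level $U$ is the subject's own cumulative hazard of
$T_1$ at $t_1^0$, and it obeys the generalized linear model
\begin{equation}\label{glm}
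\log E[U\mid Z]=\beta^TZ^*.
\end{equation}
The method has three steps: (i) estimate $\gamma$, (ii) estimate $\Lambda_1$ and
$\Lambda_2$, and (iii) compute pseudo-observations for $U$ and fit \eqref{glm}.

\subsection{An estimator of $\gamma$}
For two subjects $i\ne k$, let
\[
D_{ik}=\Delta_{2i}\Delta_{1k}\,I(Y_{2i}\le Y_{2k},\ Y_{1k}\le Y_{1i}).
\]
This indicates that $i$ is seen to fail first in the second coordinate, and $k$
is seen to fail first in the first coordinate. Given $W_i$ and $W_k$, the odds
of this order against the reverse order are $\exp\{\gamma^T(Z_i-Z_k)\}$. The
frailties and the baselines cancel, as in other two-way multiplicative models
\citep{joc}. We therefore define $\hat\gamma$ as the minimizer of the convex
function
\begin{equation}\label{ell}
\ell_n(g)=\frac1{n(n-1)}\sum_{i\ne k}D_{ik}\log\left[1+\exp\{g^T(Z_k-Z_i)\}\right].
\end{equation}
Put $\hat a_{1i}=1$ and $\hat a_{2i}=e^{\hat\gamma^TZ_i}$.

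\subsection{Nonparametric estimators of the baseline hazards}
Write $j'=3-j$, $\hat w_{ji}=\Delta_{ji}/\hat a_{ji}$, and
$\hat r_j(u)=n^{-1}\sum_k\hat w_{j'k}I(Y_{jk}\ge u)$. We define
$(\hat\Lambda_1,\hat\Lambda_2)$ as the nonnegative solution of
\begin{equation}\label{base}
\hat\Lambda_j(t)=\frac1n\sum_{i=1}^n
\frac{\hat w_{ji}\,I(Y_{ji}\le t)\,\hat\Lambda_{j'}(Y_{j'i})}{\hat r_j(Y_{ji})},
\quad j=1,2,\qquad \hat\Lambda_1(t_1^0)=1 .
\end{equation}
These equations integrate the identifying relation of \citet{hon}, so that no
density has to be estimated. They describe the stationary distribution of a
Markov chain on the observed failure times, a device also used in ranking from
paired comparisons \citep{nos}. Whenever $\hat r_1(t_1^0)$ and $\hat r_2(t_2^0)$
are positive, the solution exists and is unique, and alternating the two
equations converges to it geometrically, up to normalization (Web Appendix B).

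\subsection{The pseudo-observations approach}
Let $X_j=a_j\Lambda_j(Y_j)$ and, with $0/0=0$ throughout,
\begin{equation}\label{psi}
\psi=\frac{\Delta_1X_2+\Delta_2X_1}{(X_1+X_2)^2}.
\end{equation}
If both failures are observed, $\psi$ is the classical unbiased estimator
$1/(X_1+X_2)$ of an exponential rate. If neither is observed, it is zero.

\begin{definition}
The $i$th pseudo-observation $\hat\psi_i$ is \eqref{psi} for subject $i$, with
$X_{ji}$ replaced by $\hat X_{ji}=\hat a_{ji}\hat\Lambda_j(Y_{ji})$.
\end{definition}

These pseudo-observations are nonnegative and need no jackknife. We use them as
the response in \eqref{glm}, with a working variance equal to the squared mean.
That is, $\hat\beta$ solves
\begin{equation}\label{gee}
\sum_{i=1}^n\hat\xi_i(b)=0,\qquad
\hat\xi_i(b)=Z_i^*\left(\hat\psi_ie^{-b^TZ_i^*}-1\right).
\end{equation}
The ordinary sandwich estimator is
\begin{equation}\label{sand}
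\hvar(\hat\beta)=\Big(\sum_iZ_i^*Z_i^{*T}\Big)^{-1}
\sum_i\hat\xi_i(\hat\beta)\hat\xi_i(\hat\beta)^T
\Big(\sum_iZ_i^*Z_i^{*T}\Big)^{-1}.
\end{equation}
The remaining parameters are estimated by $\hat\beta_2=\hat\beta_1+\hat\gamma$
and $\hat A_j=e^{\hat\beta_0}\hat\Lambda_j$.

\subsubsection{Theoretical properties}
Our first result justifies \eqref{psi}. It also shows that $U$ is essentially
the only feature of a subject's risk that has such an unbiased estimator.

\begin{theorem}\label{t1}
\emph{(a)} If \eqref{model} holds and $C^*>0$ almost surely on $\{V>0\}$, then
\[
E[\psi\mid V,C_1,C_2,Z]=U .
\]
\emph{(b)} Let $T_1,T_2$ be independent exponential variables with rate $u$,
both censored at $c$. Suppose that a Borel function of
$(Y_1,\Delta_1,Y_2,\Delta_2)$ has a finite mean $h(u)$, not depending on $c$,
for all $u>0$ and $c\in(0,1]$. Then $h$ is affine. If the function depends only
on $(Y_1,\Delta_1)$, then $h$ is constant.
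\end{theorem}

The next theorem is our main result. It holds along arbitrary sequences of laws,
so its conclusions are uniform over $\cP(K)$.

\begin{theorem}\label{t2}
Fix $K$ and $p$. Along every sequence of laws in $\cP(K)$, the estimators exist
and are unique with probability tending to one, and:
\begin{enumerate}
\item[(a)] $\hat\gamma-\gamma=O_P(n^{-1/2})$ and
$\sup_{t\le t_j^0}|\hat\Lambda_j(t)-\Lambda_j(t)|/\Lambda_j(t)^{1/4}=O_P(n^{-1/2})$
for $j=1,2$;
\item[(b)] $n^{-1}\sum_i|\hat\psi_i-\psi_i|=O_P(n^{-1/2})$;
\item[(c)] $\hat\beta-\beta=O_P(\sqrt{\log n/n})$, and
\[
\hvar(\hat\beta)^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I_{p+1}).
\]
\end{enumerate}
\end{theorem}

The proofs are in Web Appendices A and B. The logarithm appears because the
variance of $\psi$ diverges logarithmically. For the same reason, the errors in
steps (i) and (ii) are of smaller order, and \eqref{sand} needs no correction
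asymptotically.

\begin{cor}\label{c1}
In Theorem~\ref{t2}, suppose also that $E[e^{-xV}\mid Z]=L(x)$ for a known
function $L$. Then
\[
\hat S(t_1,t_2\mid z)
=L\left\{e^{\hat\beta_1^Tz}\hat A_1(t_1)+e^{\hat\beta_2^Tz}\hat A_2(t_2)\right\}
\]
estimates $S(t_1,t_2\mid z)=P(T_1>t_1,T_2>t_2\mid Z=z)$ with error
$O_P(\sqrt{\log n/n})$, uniformly in $t_j\le t_j^0$ and $|z|\le K$.
\end{cor}

This follows from Theorem~\ref{t2}, since $|L'|\le E[V]=1$. Specifying $L$
amounts to choosing a link function for the joint survival probability. The
logit link corresponds to $L(x)=1/(1+x)$.

\subsubsection{Optimality}
We first show that the logarithm is unavoidable, even in a model with one
unknown regression parameter. Let $\mathcal Q_d$ be the following class. The
covariate $Z$ is Bernoulli$(1/2)$, and $V$ is standard exponential and
independent of $Z$. A single variable $C\le1$ censors $d$ failure times. Given
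$(V,C,Z)$, these are independent with hazard $Ve^{bZ}$, where $|b|\le1$. The law
of $C$ given $(V,Z)$ is unknown, subject to
\[
E[V\,I(C\le x)\mid Z]\le2x\quad(x\ge0),\qquad P(C=1\mid Z)\ge1/2 .
\]
For $K$ large enough, $\mathcal Q_2\subset\cP(K)$.

\begin{theorem}\label{t3}
For every $d\ge1$ there is $k_d>0$ such that, for all large $n$ and every
estimator $\tilde b$,
\[
\sup_{P\in\mathcal Q_d}P\left(|\tilde b-b|\ge k_d\sqrt{\log n/n}\right)\ge1/4 .
\]
This holds even if all censoring times are revealed. If $d=1$ and they are not
revealed, it holds with $n^{-1/3}$ in place of $\sqrt{\log n/n}$.
\end{theorem}

Thus the second failure time improves the rate by a power of $n$, and further
failure times do not improve it again. Slow rates for a single duration are
familiar from mixture models \citep{ish}; the case $d=1$ is included for
comparison.

When no one is censored immediately, we can also determine the constant. Put
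$\delta_n=\sqrt{\log n/n}$, $M=E[Z^*Z^{*T}]$, and
$\mathcal H=\{(h_0,h_1)\in\mathbb R\times\mathbb R^p:h_0>K|h_1|\}$.

\begin{theorem}\label{t4}
Let $P\in\cP(K)$ satisfy $C^*\ge x_0$ for some $x_0>0$, and let
$E[V^2\mid Z]=\sigma^2$ be constant. Put $\Omega=\tfrac12\sigma^2M^{-1}$. For
each $h\in\mathcal H$ and all large $n$, there is a law $P_{n,h}\in\cP(2K)$,
with $C^*\ge x_0$ and parameters $(\beta+\delta_nh,\gamma,\Lambda_1,\Lambda_2)$,
such that the following hold.
\begin{enumerate}
\item[(a)] Under $P_{n,h}$, and under $P$ with $h=0$, we have
$\delta_n^{-1}(\hat\beta-\beta)-h\xrightarrow{d}N(0,\Omega)$.
\item[(b)] For every sequence of estimators $\tilde\beta$ and every bounded,
continuous, symmetric, quasi-convex loss $\ell\ge0$,
\[
\sup_{F\subset\mathcal H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in F}\
E_{n,h}\,\ell\{\delta_n^{-1}(\tilde\beta-\beta)-h\}\ \ge\ E\,\ell\{N(0,\Omega)\}.
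\]
\end{enumerate}
\end{theorem}

Hence $\hat\beta$ is locally asymptotically minimax at such laws, even among
estimators that know $\gamma$, $\Lambda_1$ and $\Lambda_2$. In Theorem~\ref{t3}
the logarithm is due to early censoring. In Theorem~\ref{t4} it is due to the
unknown frailty distribution. Both theorems are proved in Web Appendix C.

\section{Examples and extensions}
\subsection{Logistic failure times}
The main simulation model of \citet{tmb} is
$S(t_1,t_2\mid Z)=\{1+e^{-2Z}(t_1+3t_2)\}^{-1}$, with a bounded covariate. This
is \eqref{model} with exponential frailty, $A_1(t)=t$, $A_2(t)=3t$ and
$\beta_1=\beta_2=-2$. Their logistic slope is $-\beta_1$.

Suppose now that a single censoring variable has hazard $4Ve^{-2Z}$. Given $Z$,
the observed hazard of a first failure is $4e^{-2Z}/(1+8e^{-2Z}t)$. A
Kaplan--Meier analysis of the time to first failure, even one stratified by $Z$,
therefore estimates
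\[
(1+8e^{-2Z}t)^{-1/2}\quad\text{in place of}\quad S(t,t\mid Z)=(1+4e^{-2Z}t)^{-1}.
\]
True probabilities of $0.50$ and $0.20$ become $0.58$ and $0.33$. Conditions
(A1)--(A4) hold for every fixed positive $(t_1^0,t_2^0)$ and some $K$.
Theorem~\ref{t2} and Corollary~\ref{c1} therefore recover the slope and the
joint survival surface, with no knowledge of the censoring mechanism.

\subsection{An unknown link function}
Theorem~\ref{t2} does not use the frailty distribution, but Corollary~\ref{c1}
does. The next result explains this difference.

\begin{prop}\label{p1}
Consider the laws in $\cP(K)$ with $t_1^0=t_2^0=1$ and $C_1=C_2$.
\emph{(a)} The observed data identify the law of $V$ given $Z$, and hence
$S(t_1,t_2\mid Z)$ on $[0,1]^2$.
\emph{(b)} If $p=1$ and $K$ is large enough, there is $k>0$ such that, for all
large $n$, every estimator of $P(T_1>1,T_2>1)$ errs by at least $k/\log n$ with
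probability at least $1/4$ under one of these laws.
\end{prop}

\subsection{Three or more failure times}
Suppose that \eqref{model} holds with $d\ge3$ terms in the exponent. Estimate
$a_j$ and $\Lambda_j$ from the pair $(T_1,T_j)$, taking $\hat\Lambda_1$ from
$(T_1,T_2)$. With $R=\sum_jX_j$, replace \eqref{psi} by
\begin{equation}\label{psid}
\psi=\sum_{j=1}^d\frac{\Delta_j(R-X_j)}{R^2}.
\end{equation}

\begin{prop}\label{p2}
If $d\ge3$ is fixed, each pair $(T_1,T_j)$ satisfies \emph{(A1)--(A4)}, and
$\min_jA_j(C_j)\ge x_0>0$, then $\hat\beta-\beta=O_P(n^{-1/2})$.
\end{prop}

By Theorems~\ref{t3} and~\ref{t4}, uniform root-$n$ estimation needs both a
third failure time and a stronger restriction on early censoring than (A3). The
two propositions are proved in Web Appendix D.

\section{Discussion}
We showed that, under (A1)--(A4), the shared frailty Cox model can be fitted to
pairs without modeling the frailty or the censoring. The cost relative to the
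parametric rate is exactly a factor $\sqrt{\log n}$.

The result rests on model \eqref{model}. It is stronger than a regression model
at a single bivariate time point, which suffices under independent censoring
\citep{tmb}. The two hazards must be proportional to the same frailty, and
censoring may not be triggered by the first failure itself.

Our results are asymptotic, and we have not studied the method numerically. The
pseudo-observations have heavy tails, and the terms ignored by \eqref{sand} are
smaller than the leading term only by a factor $\sqrt{\log n}$. Coverage may
therefore approach its nominal level slowly. The optimal constant when censoring
starts at time zero also remains open.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{Web Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

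\section{}
Here we prove Theorem~\ref{t1} and bound the tails of $\psi$. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on
$K$ and $p$, and on $d$, $x_0$ and $h$ where these appear. Write
\[
R=X_1+X_2,\qquad N=\Delta_1+\Delta_2,\qquad J=I(N\ge1),\qquad c_j=a_j\Lambda_j(C_j).
\]
By (A1), $a_j\asymp1$, $U\asymp V$, $c_j\asymp A_j(C_j)$ and $R\lesssim1$.

Given $W$, the two coordinates are independent, and for every Borel $f\ge0$,
\begin{equation}\label{comp}
E[\Delta_jf(Y_j)\mid W]=Ua_j\,E\left[\int_0^{Y_j}f\,d\Lambda_j\Bigm|W\right].
\end{equation}
Indeed, both sides equal $\int_0^{C_j}f\,Ua_je^{-Ua_j\Lambda_j}\,d\Lambda_j$.
Since $\Lambda_j$ is continuous, $(X_j,\Delta_j)$ is conditionally distributed
as an exponential variable with rate $U$ that is censored at $c_j$. The
observation has conditional density
\begin{equation}\label{lik}
U^Ne^{-UR}
\end{equation}
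with respect to a measure $\lambda_{C,Z}$ that does not involve $U$. This measure
is a product over $j$. Its $j$th factor is $I(y\le C_j)a_j\Lambda_j(dy)$ on
$\{\Delta_j=1\}$, and a unit mass at $C_j$ on $\{\Delta_j=0\}$.

\subsection{Proof of Theorem~\ref{t1}}
(a) If $U=0$, then $\psi=0$. Otherwise $X_1,X_2>0$ almost surely. Condition also
on $X_2$, and apply \eqref{comp} with $f(t)=X_2/\{\Lambda_1(t)+X_2\}^2$. This
gives
\[
E\left[\frac{\Delta_1X_2}{R^2}\Bigm|W\right]
=U\,E\left[\int_0^{X_1}\frac{X_2\,ds}{(s+X_2)^2}\Bigm|W\right]
=U\,E\left[\frac{X_1}R\Bigm|W\right].
\]
In the same way, $E[\Delta_2X_1/R^2\mid W]=U\,E[X_2/R\mid W]$. The sum of the
two is $U$.

(b) Fix $c$. In \eqref{lik}, integrate the function over the level sets of $R$
for each value of $N$. We obtain
\[
h(u)=\phi_0e^{-2uc}+u\int\phi_1(x)e^{-ux}dx+u^2\int\phi_2(x)e^{-ux}dx,
\]
where $\phi_0$ is a number, and $\phi_1,\phi_2$ are integrable and vanish outside
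$[0,2c]$. Hence $h(u)/u^2$ is the Laplace transform of
\[
\phi_0\,(x-2c)_++\int_0^x\phi_1(s)\,ds+\phi_2(x),
\]
which is affine on $(2c,\infty)$. By uniqueness of Laplace transforms, this
function does not depend on $c$, up to null sets. It is therefore affine on
$(0,\infty)$, and so $h$ is affine. For a function of $(Y_1,\Delta_1)$ alone,
$h(u)/u$ is the Laplace transform of a function that is constant on
$(c,\infty)$. The same argument shows that $h$ is constant. \qed

\subsection{Tail bounds}
\begin{lem}\label{l1}
Let $\cG=\{1/4\le V\le4K,\ C^*>1/(4K)\}$. For laws in $\cP(K)$:
\begin{enumerate}
\item[(i)] $P(\cG\mid Z)\ge1/(16K)$;
\item[(ii)] $P(J=1,R\le x\mid Z)\lesssim x^2$ for all $x>0$;
\item[(iii)] for all $y$ larger than a constant depending on $K$,
\[
P(\psi>y\mid Z)\lesssim y^{-2},\quad E[\psi I(\psi>y)\mid Z]\lesssim y^{-1},\quad
E[\psi^2I(\psi\le y)\mid Z]\asymp\log y .
\]
\end{enumerate}
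\end{lem}

\begin{proof}
(i) Each of the events $V<1/4$, $V>4K$ and $C^*\le1/(4K)$ contributes at most
$1/4$ to $E[V\mid Z]=1$; we use (A2) for the second and (A3) for the third. Thus
$E[VI_{\cG}\mid Z]\ge1/4$, while $V\le4K$ on $\cG$.

(ii) By conditional independence,
$P(\Delta_1=1,R\le x\mid W)\le Ux\{Ux+I(c_2\le x)\}$. Take expectations using
(A2) and (A3), and argue symmetrically for $\Delta_2$.

(iii) The upper bounds follow from (ii) and $\psi\le J/R$. On $\cG$ we have
$U\asymp1$ and $c_1,c_2\ge x_*$, for some $x_*>0$ that depends only on $K$. On
$\cG\cap\{R<x_*\}$ both failures are observed, so $\psi=1/R$. There, $R$ has
conditional density $U^2xe^{-Ux}\gtrsim x$. By (i), the truncated second moment
is $\gtrsim\int_{1/y}^{x_*}dx/x$.
\end{proof}

\section{}
Here we prove Theorem~\ref{t2}. Fix a sequence of laws in $\cP(K)$. We write
$\epsilon_n$ for a nonnegative $O_P(n^{-1/2})$ random variable. It may change
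from line to line, but it does not depend on the time argument or on the
subject. Inequalities are understood to hold with probability tending to one.

\subsection{The estimator of $\gamma$}
Given $W_i$ and $W_k$, the four failure times are independent. Two applications
of \eqref{comp} give
\[
E[D_{ik}\mid W_i,W_k]=a_{2i}s_{ik},\qquad
s_{ik}=U_iU_k\prod_{j=1}^2E[\Lambda_j(Y_{ji}\wedge Y_{jk})\mid W_i,W_k]=s_{ki}.
\]
Consequently,
\[
E[\nabla\ell_n(\gamma)]
=E\left[s_{ik}\frac{a_{2i}a_{2k}}{a_{2i}+a_{2k}}(Z_k-Z_i)\right]=0
\]
by antisymmetry. The gradient is a U-statistic with a bounded kernel, so it is
$O_P(n^{-1/2})$.

On $|g-\gamma|\le1$, the Hessian of \eqref{ell} dominates a constant multiple of
the U-statistic with kernel $D_{ik}(Z_i-Z_k)(Z_i-Z_k)^T$. On $\cG_i\cap\cG_k$ we
have $s_{ik}\gtrsim1$, so $E[D_{ik}\mid Z_i,Z_k]\gtrsim1$ by Lemma~\ref{l1}(i).
The mean of this U-statistic therefore dominates a multiple of
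$\operatorname{var}(Z)$. Hence the smallest eigenvalue of the Hessian is
$\gtrsim1$ on this ball. By convexity, $\hat\gamma$ exists, is unique, and
satisfies $|\hat\gamma-\gamma|\le\epsilon_n$.

\subsection{The estimators of the baseline hazards}
\paragraph{The Markov chain.}
Let $w_j=\Delta_j/a_j$, and define
\[
H_j(t,v)=E[w_jI(Y_j\le t,Y_{j'}\ge v)],\qquad
m_j(u,v)=E[U\,I(Y_j\ge u,Y_{j'}\ge v)].
\]
By \eqref{comp}, $H_j(du,v)=m_j(u,v)\Lambda_j(du)$. Since
$m_j(u,v)=m_{j'}(v,u)$,
\[
r_j(u):=H_{j'}(t_{j'}^0,u)=\int m_j(u,v)\Lambda_{j'}(dv).
\]
By (A4), $r_j\asymp1$ on $[0,t_j^0]$. Put
$\kappa=\int r_1\,d\Lambda_1=\int r_2\,d\Lambda_2\asymp1$, and
\[
\pi_j(du)=\frac{r_j(u)\Lambda_j(du)}\kappa,\qquad
Q_j(v,du)=\frac{H_j(du,v)}{r_{j'}(v)} .
\]
Then $\pi_j$ is a probability measure, $Q_j$ is a Markov kernel from the time
axis $j'$ to the time axis $j$, and $\pi_j=\pi_{j'}Q_j$. For every $v$, the
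measure $Q_j(v,\cdot)$ dominates $H_j(\cdot,t_{j'}^0)/r_{j'}(0)$. The latter has
mass $r_{j'}(t_{j'}^0)/r_{j'}(0)\ge\alpha$, for some $\alpha=\alpha(K)>0$. So,
for signed measures $\nu$ of total mass zero,
\begin{equation}\label{doe}
\|\nu Q_j\|_{TV}\le(1-\alpha)\|\nu\|_{TV}.
\end{equation}

Define $\hat H_j$ and $\hat Q_j$ by sample averages, with $\hat w_{ji}$ in place
of $w_j$. Equations \eqref{base} say that the measures
$\hat r_j\,d\hat\Lambda_j$ are a common multiple of probability measures
$\hat\pi_j$ that satisfy $\hat\pi_j=\hat\pi_{j'}\hat Q_j$. If
$\hat r_j(t_j^0)>0$ for both $j$, the argument for \eqref{doe} shows that
$\hat Q_2\hat Q_1$ is a strict contraction. This proves existence, uniqueness
and geometric convergence of the iteration.

\paragraph{The error in the kernel.}
Consider the functions $w_jI(Y_j\le t,Y_{j'}\ge v)$ with $\Lambda_j(t)\le x$.
They form a VC-subgraph class of bounded index, with envelope
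$w_jI\{\Lambda_j(Y_j)\le x\}$. By \eqref{comp}, the envelope has second moment
$\lesssim x$. For such a class, the expected supremum of the empirical process
is at most a constant times the $L_2$ norm of the envelope
\citep[Theorems 2.6.7 and 2.14.1]{vw}. The expected largest error of the sample
averages is thus $\lesssim(x/n)^{1/2}$.

Divide this bound by $(x/2)^{1/4}$ and sum over $x=2^{-k}\Lambda_j(t_j^0)$,
$k\ge0$. It follows that the sample averages are within
$\epsilon_n\Lambda_j(t)^{1/4}$ of $H_j(t,v)$. Both vanish almost surely where
$\Lambda_j(t)=0$. Since $|\hat w_{ji}-w_{ji}|\le\epsilon_nw_{ji}$ and
$H_j(t,v)\lesssim\Lambda_j(t)$, the same bound holds for $\hat H_j$. Therefore
\begin{equation}\label{ker}
\sup|\hat r_j-r_j|\le\epsilon_n,\qquad
\sup_v|(\hat Q_j-Q_j)(v,[0,t])|\le\epsilon_n\Lambda_j(t)^{1/4}.
\end{equation}

\paragraph{The error in the stationary distribution.}
Write $\|\nu\|=\sup_t|\nu[0,t]|$. For any finite signed measure $\nu$, the
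measure $\nu Q_j$ has $\Lambda_j$-density
$u\mapsto\int\{m_j(u,v)/r_{j'}(v)\}\,\nu(dv)$. The integrand is a product of two
bounded monotone functions of $v$, so its variation is $\lesssim1$. Integration
by parts yields
\begin{equation}\label{smo}
\sup_u\left|\frac{d(\nu Q_j)}{d\Lambda_j}(u)\right|\lesssim\|\nu\| .
\end{equation}
Now decompose
\[
\hat\pi_j-\pi_j=F_j+B_j,\qquad F_j=\hat\pi_{j'}(\hat Q_j-Q_j),\qquad
B_j=(\hat\pi_{j'}-\pi_{j'})Q_j .
\]
By \eqref{ker}, $|F_j[0,t]|\le\epsilon_n\Lambda_j(t)^{1/4}$. The measure $B_j$
has total mass zero, and $B_j=B_{j'}Q_j+F_{j'}Q_j$. By \eqref{doe} and
\eqref{smo},
\[
\|B_j\|_{TV}\le(1-\alpha)\|B_{j'}\|_{TV}+\epsilon_n,\qquad j=1,2 .
\]
It follows that $\|B_j\|_{TV}\le\epsilon_n$, and so
$\|\hat\pi_j-\pi_j\|\le\epsilon_n$. Applying \eqref{smo} again gives
$|B_j[0,t]|\le\epsilon_n\Lambda_j(t)$. Hence
\[
|(\hat\pi_j-\pi_j)[0,t]|\le\epsilon_n\Lambda_j(t)^{1/4}.
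\]

Finally, put $G_j(t)=\int_{[0,t]}d\hat\pi_j/\hat r_j$. The function $1/\hat r_j$
is bounded and monotone. Integration by parts, the last display and \eqref{ker}
give $|G_j(t)-\Lambda_j(t)/\kappa|\le\epsilon_n\Lambda_j(t)^{1/4}$. Since
$\hat\Lambda_j=G_j/G_1(t_1^0)$, part (a) follows.

\subsection{The pseudo-observations}\label{sB3}
By part (a), $|\hat X_{1i}-X_{1i}|+|\hat X_{2i}-X_{2i}|\le\epsilon_nR_i^{1/4}$.
By Lemma~\ref{l1}(ii) and a union bound, $\max_iJ_i/R_i=O_P(n^{1/2})$. The
relative errors therefore satisfy
\[
\max_iJ_i\,\epsilon_nR_i^{-3/4}=O_P(n^{-1/8}).
\]
Thus, for every $i$ with $J_i=1$, the segment from $(X_{1i},X_{2i})$ to
$(\hat X_{1i},\hat X_{2i})$ lies in $\{x_1+x_2\ge R_i/2\}$. On the nonnegative
quadrant, the partial derivatives of \eqref{psi} are at most $2/(x_1+x_2)^2$ in
absolute value. If $J_i=0$, then $\hat\psi_i=\psi_i=0$. Hence
\[
|\hat\psi_i-\psi_i|\le\epsilon_nJ_iR_i^{-7/4}.
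\]
Lemma~\ref{l1}(ii) gives $E[JR^{-7/4}]\lesssim1$, which proves part (b). The
same bound gives $\max_i|\hat\psi_i-\psi_i|=O_P(n^{3/8})$. Together with (b),
\begin{equation}\label{sq}
\frac1n\sum_i(\hat\psi_i-\psi_i)^2=O_P(n^{-1/8}).
\end{equation}

\subsection{Conclusion}\label{sB4}
Let $\xi_i=Z_i^*(\psi_ie^{-\beta^TZ_i^*}-1)$. By Theorem~\ref{t1}(a),
$E[\xi_i\mid Z_i]=0$. Put
\[
y_n=n^{1/2}(\log n)^{1/4},\qquad\bar\xi_i=\xi_iI(\psi_i\le y_n),\qquad
\Sigma_n=E[\bar\xi_i\bar\xi_i^T]/\log n .
\]
By (A1) and Lemma~\ref{l1}(iii), the eigenvalues of $M$ and $\Sigma_n$ are
$\asymp1$. It suffices to argue along subsequences on which both matrices
converge. Call the limits $M$ and $\Sigma$.

Lemma~\ref{l1}(iii) gives
\[
P(\bar\xi_i\ne\xi_i\text{ for some }i)\lesssim(\log n)^{-1/2},\qquad
|E[\bar\xi_i]|\lesssim y_n^{-1}.
\]
Also $|\bar\xi_i|\lesssim y_n=o(\sqrt{n\log n})$, so the Lindeberg condition
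holds. Each entry of $(n\log n)^{-1}\sum_i\bar\xi_i\bar\xi_i^T$ has variance
$\lesssim y_n^2/(n\log n)\to0$. Therefore
\begin{equation}\label{clt}
\frac1{\sqrt{n\log n}}\sum_i\xi_i\xrightarrow{d}N(0,\Sigma),\qquad
\frac1{n\log n}\sum_i\xi_i\xi_i^T\xrightarrow{P}\Sigma .
\end{equation}
The same truncation shows that $n^{-1}\sum_i\xi_iZ_i^{*T}=o_P(1)$.

The solutions of \eqref{gee} are the minimizers of the convex function
$n^{-1}\sum_i(\hat\psi_ie^{-b^TZ_i^*}+b^TZ_i^*)$. By part (b), its gradient at
$\beta$ is $-n^{-1}\sum_i\xi_i+O_P(n^{-1/2})$, and its Hessian at $\beta$ is
$M+o_P(1)$. In the matrix order, the Hessian at $b$ lies within factors
$e^{\pm(1+K)|b-\beta|}$ of the Hessian at $\beta$. Hence $\hat\beta$ exists, is
unique, and
\begin{equation}\label{lin}
\hat\beta-\beta=\{M^{-1}+o_P(1)\}\Big\{\frac1n\sum_i\xi_i+O_P(n^{-1/2})\Big\}.
\end{equation}
By \eqref{clt},
$\sqrt{n/\log n}\,(\hat\beta-\beta)\xrightarrow{d}N(0,M^{-1}\Sigma M^{-1})$.

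Finally, \eqref{sq} and \eqref{clt} give
\[
\frac1n\sum_i|\hat\xi_i(\hat\beta)-\xi_i|^2\lesssim
\frac1n\sum_i(\hat\psi_i-\psi_i)^2+|\hat\beta-\beta|^2\,\frac1n\sum_i\psi_i^2=o_P(1).
\]
By the Cauchy--Schwarz inequality,
$(n/\log n)\hvar(\hat\beta)\xrightarrow{P}M^{-1}\Sigma M^{-1}$. This proves part
(c). \qed

\section{}
Here we prove the optimality results.

\subsection{Proof of Theorem~\ref{t3}}
We use Le Cam's two-point method. If two laws for one observation have $\chi^2$
divergence at most $1/(2n)$, their $n$-fold products are at total variation
distance at most $1/2$. Under one of them, any estimator then misses by at least
half the parameter difference, with probability at least $1/4$.

Let $p_\delta$ be the exponential density with mean $1+\delta$, where
$\delta\ge0$. Note that $p_\delta\ge p_0/(1+\delta)$. We compare $b=0$ with
$b=\log(1+\delta)$. In the group $Z=0$, take $C=1$ under both laws. It remains
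to specify the law of $(U,C)$ in the group $Z=1$.

\paragraph{General $d$.}
Let $\Gamma$ be the equal mixture of the uniform law on $(0,1)$ and a point mass
at $1$. Let $\omega(c)=4/(c\log n)$ on $[n^{-1/4},1)$, which is a probability
density. Take $\delta=k\sqrt{\log n/n}$. The two laws are
\[
p_0(u)\,du\,\Gamma(dc)\qquad\text{and}\qquad
p_0(u)\,du\,\Gamma(dc)+\{p_\delta(u)-p_0(u)\}\,du\,\omega(c)\,dc .
\]
The second is nonnegative for large $n$, because $p_\delta-p_0\ge-\delta p_0$
and $\delta\sup\omega\to0$. Its $U$-marginal is $p_\delta$. For $x<1$ it
satisfies $E[UI(C\le x)]=x/2+\delta\int_0^x\omega\le x$, and $V\le U$. Hence both
laws belong to $\mathcal Q_d$.

Let $f_\delta^c$ be the density of $d$ observations censored at $c$, when $U$
has density $p_\delta$. Let $N$ be the number of failures and $R\le dc$ the total
observed time. Integrating \eqref{lik},
\[
f_\delta^c=\frac{N!\,(1+\delta)^N}{\{1+(1+\delta)R\}^{N+1}} .
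\]
Differentiating the logarithm in $\delta$ gives
$|\log(f_\delta^c/f_0^c)|\le\delta\{N+(N+1)R\}$. Thus
$|f_\delta^c/f_0^c-1|\lesssim\delta\{I(N\ge1)+c\}$. Under $f_0^c$ we have
$P(N\ge1)\le dc$, so $\chi^2(f_\delta^c,f_0^c)\lesssim\delta^2c$. With $C$
revealed, the divergence between the two laws in this group is
\[
\int2\omega(c)^2\chi^2(f_\delta^c,f_0^c)\,dc\ \lesssim\ \frac{\delta^2}{\log n}
=\frac{k^2}n .
\]
A small enough $k$ proves the claim.

\paragraph{The case $d=1$.}
Let $\bar p=p_0/(1+\delta)$, and let $\rho_s=p_s-\bar p\ge0$ for
$s\in\{0,\delta\}$. Each $\rho_s$ has mass $\eta=\delta/(1+\delta)$ and first
moment at most $2\delta$. Under law $s$, censor the part $\bar p$ at $C=1$ and
the part $\rho_s$ at $C=\delta$. For small $\delta$, both laws belong to
$\mathcal Q_1$.

The observed laws differ in two places. On $[0,\delta]$, the failure densities
are at least $1/8$ and differ by at most $2\delta$. The two probabilities of
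being censored at $\delta$ lie in $[\eta-2\delta^2,\eta]$. Each place contributes
$O(\delta^3)$ to the $\chi^2$ divergence. Take $\delta=kn^{-1/3}$ with $k$
small. \qed

\subsection{Proof of Theorem~\ref{t4}}
\paragraph{The alternatives.}
Let $q_n(u)=u^{-2}/(1-n^{-1/2})$ on $[1,\sqrt n]$. This density has mean
$\bar u_n\sim\tfrac12\log n$ and second moment $\sqrt n$. Put
$\mu=e^{\beta^TZ^*}$ and
\[
\eta_n(Z)=\frac{\mu\{\exp(\delta_nh^TZ^*)-1\}}{\bar u_n-\mu}
=\{2+o(1)\}\frac{\mu\,h^TZ^*}{\sqrt{n\log n}},
\]
which lies in $(0,1)$ for large $n$, since $h\in\mathcal H$. To define
$P_{n,h}$, keep $\gamma$, $\Lambda_1$, $\Lambda_2$ and the law of $Z$. Given
$Z$, with probability $1-\eta_n(Z)$ draw $(U,C_1,C_2)$ as under $P$. Otherwise
draw $U$ from $q_n$, and independently draw $(C_1,C_2)$ from its $P$-law given
$\cG$ and $Z$.

Then $E_{n,h}[U\mid Z]=\exp\{(\beta+\delta_nh)^TZ^*\}$. The new component adds
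$O(\eta_n\sqrt n)=o(1)$ to the first two conditional moments of $U$, and it has
$C^*\ge x_0$. The functions $A_j$ are multiplied by $e^{\delta_nh_0}>1$. It
follows that $C^*\ge x_0$ and $P_{n,h}\in\cP(2K)$ for large $n$.

\paragraph{Local asymptotic normality.}
Let $\bar\lambda_Z=E[\lambda_{C,Z}\mid\cG,Z]$. By \eqref{lik}, the observed law
of the new component has $\bar\lambda_Z$-density $\int u^Ne^{-uR}q_n(u)\,du$.
This is at most
\[
\phi_n(R)=\frac{e^{-R}-e^{-\sqrt nR}}{R\,(1-n^{-1/2})}\lesssim\min(\sqrt n,1/R),
\]
with equality when $N=2$. By Lemma~\ref{l1}(i), the observed law under $P$,
given $Z$, dominates a constant multiple of $\bar\lambda_Z$. So the likelihood
ratio $l_n$ of the new component with respect to $P$ exists, and
$l_n\lesssim\min(\sqrt n,1/R)$.

Choose $x_1>0$ with $c_1,c_2\ge x_1$ almost surely. On $\{R<x_1\}$ we have
$N=2$, and $\lambda_{C,Z}$ does not depend on the censoring times. Put
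$g_Z(x)=E[U^2e^{-Ux}\mid Z]$. On this set, $R$ has conditional density
$xg_Z(x)$, and $l_n=\phi_n(R)/g_Z(R)$. Moreover $g_Z\asymp1$ on $[0,x_1]$, and
$g_Z(x)\to\sigma^2\mu^2$ as $x\downarrow0$. Therefore
\[
\frac{E[l_n^2\mid Z]}{\log n}
=\frac1{\log n}\int_0^{x_1}\frac{x\,\phi_n(x)^2}{g_Z(x)}\,dx+o(1)
\longrightarrow\frac1{2\sigma^2\mu^2},
\]
and the convergence is bounded.

The likelihood ratio of $P_{n,h}$ to $P$ for one observation is $1+s_n$, where
$s_n=\eta_n(Z)(l_n-1)$. We have shown that
\[
E[s_n]=0,\qquad|s_n|\lesssim(\log n)^{-1/2},\qquad
nE[s_n^2]\to\frac{2h^TMh}{\sigma^2}=h^T\Omega^{-1}h .
\]
Expanding the logarithm and applying Lindeberg's theorem, the log likelihood
ratio of the sample equals $h^TS_n-\tfrac12h^T\Omega^{-1}h+o_P(1)$, where
\[
S_n=\frac2{\sqrt{n\log n}}\sum_i\mu_iZ_i^*(l_{ni}-1)\xrightarrow{d}N(0,\Omega^{-1}).
\]

\paragraph{Part (b).}
The experiments thus converge to the Gaussian shift $N(h,\Omega)$,
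$h\in\mathcal H$. By the asymptotic minimax theorem \citep{lec}, the left side
of (b) is at least the supremum, over finite $F\subset\mathcal H$, of the
minimax risk of this Gaussian shift over $F$. Every finite subset of
$\mathbb R^{p+1}$ has a translate in $\mathcal H$. This supremum is therefore the
same as for the full Gaussian shift, where it equals $E\,\ell\{N(0,\Omega)\}$ by
Anderson's lemma \citep[Section 3.11]{vw}.

\paragraph{Part (a).}
Under $P$,
\[
\frac{E[\psi^2I(\psi\le y_n)\mid Z]}{\log n}
=\frac1{\log n}\int_{1/y_n}^{x_1}\frac{g_Z(x)}x\,dx+o(1)
\longrightarrow\frac{\sigma^2\mu^2}2
\]
boundedly. So $\Sigma=\sigma^2M/2$ in Section~\ref{sB4}, and
$\delta_n^{-2}\hvar(\hat\beta)\to\Omega$ in probability. By contiguity, this
also holds under $P_{n,h}$. Now apply Theorem~\ref{t2}(c) in $\cP(2K)$. \qed

\section{}
Here we prove the two propositions.

\subsection{Proof of Proposition~\ref{p1}}
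(a) Theorem~\ref{t2} shows that $\beta$, $\gamma$, $\Lambda_1$ and $\Lambda_2$
are identified. Write $C=C_1=C_2$. For $0\le u\le v<1$,
\[
P(Y_1>u,Y_2>v\mid Z)=E\left[e^{-U\{\Lambda_1(u)+a_2\Lambda_2(v)\}}I(C>v)\mid Z\right].
\]
If $\Lambda_1(v)>0$, varying $u$ gives the Laplace transform of
$P(U\in\cdot\,,C>v\mid Z)$ on a nondegenerate interval. This determines the
measure. Let $v$ decrease to $v_*=\max\{t:\Lambda_1(t)=0\}<1$. By (A3), $C>v_*$
almost surely on $\{U>0\}$. So the law of $U$ given $Z$ is determined on
$(0,\infty)$, and hence everywhere.

(b) Let $\Phi(x)=x^7(1+x)^{-8}e^{-1/x}$. On the half-plane
$\operatorname{Re}x>0$ we have $|e^{-1/x}|\le1$, and therefore
$|\Phi^{(m)}(x)|\lesssim|1+x|^{-1}$ for $0\le m\le3$. By the Paley--Wiener
theorem, $\Phi$ is the Laplace transform of a real function $\varphi$ with
$u^m\varphi(u)\in L_2(0,\infty)$ for $0\le m\le3$. By the Cauchy--Schwarz
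inequality, $\int(1+u^2)|\varphi|<\infty$. Letting $x\downarrow0$ gives
$\int\varphi=\int u\varphi=0$. The normalized positive and negative parts of
$\varphi$ are thus probability densities $\varphi_\pm$, with a common mean
$\bar u$ and finite second moments.

Let $Z$ be Bernoulli$(1/2)$ and independent of everything else, with $\gamma=0$
and $\Lambda_j(t)=t$. Put $\varepsilon=1/(4\log n)$. With probability
$1-\varepsilon$, set $(U,C)=(\bar u,1)$. With probability $\varepsilon$, draw
$U$ from $\varphi_\pm$ and set $C=\varepsilon$. Both laws lie in $\cP(K)$ for a
$K$ that does not depend on $n$. By \eqref{lik}, their observed densities differ
only on $\{R\le2\varepsilon\}$, and there by a constant multiple of
$\varepsilon|\Phi^{(N)}(R)|$. Their total variation distance is thus
$\lesssim e^{-1/(2\varepsilon)}=n^{-2}$. The two values of $P(T_1>1,T_2>1)$
differ by a positive constant multiple of $\varepsilon\Phi(2)$. The two-point
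method completes the proof. \qed

\subsection{Proof of Proposition~\ref{p2}}
As in the proof of Theorem~\ref{t1}(a), the $j$th term of \eqref{psid} has
conditional mean $U\,E[X_j/R\mid W]$. Hence $E[\psi\mid W]=U$. Let $J$ indicate
at least one observed failure. Lemma~\ref{l1}(ii) continues to hold, by a union
bound over the pairs $(T_1,T_j)$. The partial derivatives of \eqref{psid} are
$\lesssim R^{-2}$, so Section~\ref{sB3} gives
$n^{-1}\sum_i|\hat\psi_i-\psi_i|=O_P(n^{-1/2})$.

Choose $x_1>0$ with $c_j\ge x_1$ for all $j$. Given $W$ with $U>0$, we can
represent $R$ so that $R\ge\min(x_1,G)$, where $G$ is gamma distributed with
shape $d$ and rate $U$. Since $\psi\le d/R$ and
$E[G^{-2}\mid W]=U^2/\{(d-1)(d-2)\}$, condition (A2) gives $E[\psi^2]\lesssim1$.
Thus $n^{-1}\sum_i\xi_i=O_P(n^{-1/2})$, and the convexity argument leading to
\eqref{lin} proves the claim. \qed

\end{document}
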